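# When a common threshold is optimal for remote estimation over the collision channel: densities between Gaussian and Laplace

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $n$ sensors with i.i.d. observations reports to a fusion center over a collision channel that carries at most $k<n$ packets and reveals which sensors transmitted. Zhang, Vasconcelos, Cui and Mitra showed that, if all sensors must use the same magnitude threshold, exactly one threshold minimizes the mean-squared error. Here that restriction is removed for a class of symmetric log-concave densities containing the Gaussian, logistic and Laplace densities. For every $n$ and $k$, the common threshold is the unique optimum among all sensor-specific, randomized strategies that depend on the magnitude of the observation. For strategies that may also depend on the sign, and for sufficiently large $n$, the optimal cost is determined up to an exponentially small error, uniformly in $k$. There is an explicit critical ratio $\kappa_c$, about $0.192$ for Gaussian observations. For fixed $\epsilon>0$, large $n$ and $k/n\ge\kappa_c+\epsilon$, the common threshold is exactly optimal among all decentralized strategies. For $k/n\le\kappa_c$, it is beaten by a scheme that signals through collisions.

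## I. Introduction

Sensors that share a wireless medium often have to decide whether to transmit without consulting one another. A natural rule is to transmit only large measurements, and the simplest implementation gives every sensor the same threshold. It is not clear that this simplicity is free. Unequal thresholds make the number of transmissions less variable, which helps to avoid collisions. Rules that depend on the sign of a measurement convey information even when the packet is lost.

In this paper, we study both possibilities in the model of Zhang, Vasconcelos, Cui and Mitra [1]. Their main theorem finds the best member of the one-parameter family of common thresholds. We determine when that same strategy solves the underlying team problem, in which each sensor chooses an arbitrary function of its observation.

### A. Related Literature

Estimation over a collision channel of unit capacity was introduced by Vasconcelos and Martins [2]. They established the optimality of threshold policies that may be asymmetric about the mean, and the idea of signaling through silences and collisions is theirs. Capacity $k$ was treated in [1], [3], where the cost of a common symmetric threshold is shown to be strictly quasi-convex.

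Later work considered infinitely many sensors. The mean-field problem was studied in [4] with a policy common to all sensors, and in [5] with a jammer. In those models a collision does not reveal the transmitters. The symmetry of a single sensor's optimal rule under a communication price appears in [5], [6]. We use a quantitative form of the clipped-quadratic argument of [5].

Identical policies are optimal in convex exchangeable teams [7]. Without convexity, general results give optimality of exchangeable randomized policies, or of identical policies in the infinite-population limit [8]. Our problem is not convex, so these results do not settle it for finite $n$.

Our proofs compare two Bernoulli parameters at a time, an idea of Hoeffding [9]. They also use a case of Efron's monotonicity theorem [10] and classical comparisons from reliability theory [11].

### B. Contributions

Both results require Assumption 1 below.

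- For every $1\le k<n$, the threshold of [1] is the unique global optimum among all profiles of magnitude strategies (Theorem 1). Examples show that neither half of Assumption 1 can be dropped.
- For sufficiently large $n$ and every $k<n$, we find the optimal cost over all profiles up to an exponentially small error (Theorem 2). We also find the critical ratio $k/n$ that separates exact optimality of the common threshold from strict suboptimality (Corollary 1).

## II. Problem Formulation

The observations $X_1,\dots,X_n$ are independent copies of a random variable $X$ with density $f$, scaled so that $\mathbf E[X^2]=1$. Throughout, $1\le k<n$.

**Assumption 1.** We have $f=e^{-U}$, where $U:\mathbb R\to\mathbb R$ is even and convex, and $v\mapsto U(\sqrt v)$ is concave on $[0,\infty)$.

*Remark 1.* This covers the logistic density and all densities proportional to $e^{-c|x|^\alpha}$ with $1\le\alpha\le2$. In particular, it covers both distributions used in [1].

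**Definition 1 (Strategies).** A strategy is a measurable function $\delta_i:\mathbb R\to[0,1]$. Sensor $i$ transmits ($D_i=1$) with probability $\delta_i(X_i)$, using private randomness, and is otherwise silent ($D_i=0$). A *magnitude strategy* is an even strategy. A *threshold strategy* has the form $\mathbf 1(|x|\ge T)$ with $T\in[0,\infty]$. Strategies that agree almost everywhere are identified.

Let $S=\sum_iD_i$. A subscript $-i$ on a sum means that sensor $i$ is omitted.

**Definition 2 (Collision channel of capacity $k$ [1]).** The output $Y$ always reveals $(D_1,\dots,D_n)$. If $S\le k$, it also reveals $X_i$ for each $i$ with $D_i=1$.

**Problem 1.** Over all profiles $\boldsymbol\delta=(\delta_1,\dots,\delta_n)$, minimize
$$\mathcal J(\boldsymbol\delta)=\frac1n\sum_{i=1}^n\mathbf E\big[(X_i-\mathbf E[X_i\mid Y])^2\big].$$

Write $\mathcal J^{\rm opt}_{n,k}$ for the optimal value, and $\mathcal J_{n,k}(T)$ for the cost when every sensor uses the threshold $T$. By [1, Theorem 1], for every positive symmetric density with finite variance, $\mathcal J_{n,k}(T)$ has a unique minimizer $T^\star$.

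**Lemma 1.** Let $q_i=\mathbf P(D_i=1)$, $\beta_i=\mathbf P(S_{-i}\ge k)$, and
$$A_i=(1-q_i)\operatorname{Var}(X_i\mid D_i=0),\qquad B_i=q_i\operatorname{Var}(X_i\mid D_i=1).$$
Then
$$n\mathcal J(\boldsymbol\delta)=\sum_i(A_i+\beta_iB_i).\tag{1}$$
The set of attainable triples $(q_i,A_i,B_i)$ is compact, so Problem 1 has a solution.

*Proof.* The pairs $(X_i,D_i)$ are independent. Hence the estimate of an undelivered $X_i$ is $\mathbf E[X_i\mid D_i]$, which gives (1).

The moments $M_j=\mathbf E[X^j\delta_i(X)]$, $j=0,1,2$, are continuous on the weak-$*$ compact set of strategies. So is $B_i=M_2-M_1^2/M_0$, since $0\le B_i\le M_2$ and $M_2=0$ when $M_0=0$. The same argument applies to $A_i$. ∎

## III. Optimal Decentralized Scheme Without Signaling

### A. Global optimality of the common threshold

Define $t(q)$ by $\mathbf P(|X|\ge t(q))=q$. Write $\bar q=1-q$ and
$$Q(q)=t(q)^2,\qquad G(q)=\int_0^qQ,\qquad H(q)=1-G(q),\qquad m(q)=\frac{G(q)}q.$$
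Thus $G(q)=\mathbf E[X^2\mathbf 1(|X|\ge t(q))]$. The functions $Q$, $m$ and $H$ are strictly decreasing, and $H$ is strictly convex. A subscript $0$ refers to the standard Gaussian distribution.

A magnitude strategy has $A_i+B_i=1$ and $B_i\le G(q_i)$, with equality only for the threshold $t(q_i)$. Setting $s_i=1-\beta_i$, a profile of magnitude strategies therefore satisfies
$$n\mathcal J(\boldsymbol\delta)=n-\sum_iB_is_i\ \ge\ n-R(\boldsymbol q),\qquad R(\boldsymbol q)\triangleq\sum_iG(q_i)s_i.\tag{2}$$
Let $W=\sum_lm(q_l)D_l$ and $\pi_i=\mathbf E[W_{-i}\mathbf 1(S_{-i}=k)]$. Then
$$R(\boldsymbol q)=G(q_i)s_i+\bar q_i\pi_i+\mathbf E[W_{-i}\mathbf 1(S_{-i}\le k-1)],\tag{3}$$
where $s_i$, $\pi_i$ and the last term do not depend on $q_i$. The interior stationary points of $R$ are the solutions of
$$Q(q_i)s_i=\pi_i,\qquad i=1,\dots,n.\tag{4}$$

We need one lemma on the density and one on Bernoulli sums.

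**Lemma 2.** Under Assumption 1, the following hold on $(0,1)$.

(a) $Q/Q_0$ is nonincreasing. Moreover, $-Q'\ge4Q$, $Q/G\le Q_0/G_0$ and $G\ge G_0$.

(b) $m-Q$ is nonincreasing.

(c) The function $\eta(q)=-qQ'(q)/Q(q)$ is strictly increasing, so $qQ(q)$ is strictly quasi-concave. Also, $\eta(q)\le2/\ln(1/q)$ and $m\le(1+\eta+\eta^2/2)Q$.

(d) $H(q)\ge\bar qQ(q)/4$ for $q\ge3/5$.

(e) $Q_0(q)/\bar q^{\,2}$ is nonincreasing.

*Proof.* See Appendix A. ∎

**Lemma 3.** Let $\{D_l\}_{l\in I}$ be finitely many independent Bernoulli variables with parameters $q_l\in(0,1)$ and odds $r_l=q_l/\bar q_l$. Given weights $m_l>0$, set
$$S_I=\sum_{l\in I}D_l,\qquad P_j=\mathbf P(S_I=j),\qquad w_j=\mathbf E\Big[\mathbf 1(S_I=j)\sum_{l\in I}m_lD_l\Big].$$
For $1\le j\le|I|$:

(a) $w_jw_{j+2}\le w_{j+1}^2$ and $w_jP_{j+1}\le w_{j+1}P_j$.

(b) $jw_{j+1}\ge\Lambda w_j$, where $\Lambda$ is the sum of the odds left after removing the $j$ largest.

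(c) $w_j-2w_{j+1}\le\mathbf P(S_I\le j-1)\max_lm_l(\tfrac12+r_l)$.

*Proof.* See Appendix B. ∎

The next two results separate the maximum of $R$ from its value at any interior stationary point with unequal coordinates.

**Lemma 4.** Under Assumption 1, $\max R>1.096$ if $k=1$, and $\max R>k+0.195$ if $k\ge2$.

*Proof.* See Appendix C. ∎

**Proposition 1.** Under Assumption 1, let $\boldsymbol q\in(0,1)^n$ satisfy (4), and suppose that its coordinates are not all equal. Then $R(\boldsymbol q)<1.087$ if $k=1$, and $R(\boldsymbol q)<k+0.191$ if $k\ge2$.

*Proof.* See Appendix D. ∎

**Theorem 1.** Under Assumption 1, for every $1\le k<n$, the profile
$$\delta_i(x)=\mathbf 1(|x|\ge T^\star),\qquad i=1,\dots,n,$$
is the unique minimizer of $\mathcal J$ among all profiles of magnitude strategies.

*Proof.* Let $\boldsymbol q$ maximize $R$ on $[0,1]^n$. If some $s_i=0$, then at least $k$ sensors always transmit and $R\le k$, contrary to Lemma 4. So every $s_i>0$.

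Since $Q(0+)=\infty$, (3) gives $q_i>0$ for all $i$. Together with $s_i>0$, this implies $\pi_i>0$. Since $Q(1)=0$, (3) then gives $q_i<1$.

Hence (4) holds, and Lemma 4 and Proposition 1 force all $q_i$ to be equal. By [1, Theorem 1], their threshold is $T^\star$. Finally, because all $s_i>0$, equality in (2) requires threshold strategies. ∎

*Remark 2.* By (3), the schedule in which $k$ sensors always transmit and the others never do cannot be improved by changing a single threshold. Person-by-person optimality is therefore not enough to prove Theorem 1.

### B. The role of Assumption 1

Theorem 1 is false for general symmetric densities, and each half of Assumption 1 excludes a counterexample.

*Without concavity of $U(\sqrt v)$.* Take $n=2$, $k=1$ and $f\propto e^{-c|x|^\alpha}$. As $\alpha\to\infty$, $G(q)\to1-\bar q^{\,3}$ uniformly. The best common threshold has $R\to\frac32\,4^{-1/3}<1$, whereas $R(1,0)=1$.

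*Without convexity of $U$.* Take $n=3$, $k=2$ and, without normalizing the variance,
$$X\sim(1-\epsilon)\mathcal N(0,1)+\epsilon\mathcal N(0,M/\epsilon).$$
Here $U(\sqrt v)$ is concave and $G\le M+G_0$. Also $G(q)\to M+G_0(q)$ for $q>0$ as $\epsilon\to0$. A common threshold gives at most $3\max_q(M+G_0(q))(1-q^2)$, which is $3M+o(1)$ as $M\to\infty$. In contrast, $R(1,q,q)\to3M+1$ when first $\epsilon\to0$ and then $q\to0$.

## IV. Optimal Decentralized Scheme With Signaling

We now allow arbitrary strategies. Define $\mathcal J_s$ and $\kappa_c$ by
$$\mathcal J_s=1-(\mathbf E|X|)^2,\qquad H(\kappa_c)=\mathcal J_s.$$
The *sign strategy* $\mathbf 1(x>0)$ has $A=B=\mathcal J_s/2$. When all sensors use it, $\beta_i<1$, so the cost is strictly less than $\mathcal J_s$.

### A. A single sensor

For one strategy with triple $(q,A,B)$, let $p=1-q$ and $\mu=\mathbf E[X\mid D=0]$, with $\mu=0$ if $p=0$. Positive constants $c,C$ may change from line to line.

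**Lemma 5.** Under Assumption 1:

(a) $A\ge H(q)$ and $B\ge H(p)$. If $A=H(q)$, the strategy is a threshold strategy and $A+B=1$.

(b) $A+B\ge\mathcal J_s$, with equality only if $q=1/2$.

(c) $p(1+\mu^2)\le CA^{1/3}$, where $C$ depends only on $f$.

**Lemma 6.** Under Assumption 1, for every $\Pi>0$ there is $\gamma>0$ with the following property. If $0\le\pi\le\Pi$ and $0\le\beta\le\gamma\pi$, every minimizer of $A+\beta B+\pi q$ is a threshold strategy.

*Proof of Lemmas 5 and 6.* See Appendix E. ∎

Applying Lemma 5(a) to the sign strategy gives $H(1/2)\le\mathcal J_s/2$. Hence $0<\kappa_c<1/2$.

### B. The critical capacity

**Theorem 2.** Under Assumption 1, let $\varepsilon_n=e^{-n(1/2-\kappa_c)^2}$. There is $n_0$, depending only on $f$, such that for all $n\ge n_0$ and $1\le k<n$,
$$0\le\min\{\mathcal J_{n,k}(T^\star),\mathcal J_s\}-\mathcal J^{\rm opt}_{n,k}<\varepsilon_n.$$
If, in addition, $\mathcal J_{n,k}(T^\star)\le\mathcal J_s-\varepsilon_n$, then the common threshold $T^\star$ is the unique solution of Problem 1.

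*Proof.* See Appendix F. ∎

**Corollary 1.** Let Assumption 1 hold.

(a) For every $n$, if $k/n\le\kappa_c$, the sign profile is strictly better than the common threshold.

(b) For every $\epsilon>0$ there is $n_1(f,\epsilon)$ such that the common threshold is the unique solution of Problem 1 whenever $n\ge n_1$ and $k/n\ge\kappa_c+\epsilon$.

*Proof.* Under a common threshold, each observation is delivered with probability at most $k/n$. Thus $\mathcal J_{n,k}(T^\star)\ge H(k/n)$, which proves (a).

For (b), the threshold $t(\kappa_c+\epsilon/2)$ has cost $H(\kappa_c+\epsilon/2)+o(1)$, uniformly over the stated range of $k$. This is eventually below $\mathcal J_s-\varepsilon_n$, so Theorem 2 applies. ∎

### C. Numerical results

Evaluating the definitions gives the following rounded values.

| Distribution | $\mathcal J_s$ | $\kappa_c$ | $H(0.1)$ |
|---|---|---|---|
| Gaussian | 0.363 | 0.192 | 0.561 |
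| Laplace | 0.500 | 0.069 | 0.405 |

The Gaussian example of [1] has $n=1000$ and $k=100$, so it lies below the critical ratio. There the common threshold costs more than $0.56$ and the sign profile less than $0.364$. The centralized top-$k$ benchmark of [1] also costs at least $H(k/n)$, so it is not a lower bound once signaling is allowed.

## V. Conclusions

Under Assumption 1, sensors that act on magnitudes gain nothing from individual thresholds or from randomization, for any $n$ and $k$. In large networks with capacity ratio bounded away from $\kappa_c$ from above, they also gain nothing from using signs. At or below $\kappa_c$, signaling is strictly better.

Two questions remain open. Our proof of Theorem 2 gives no explicit value of $n_0$. Below the critical ratio, it determines the optimal cost to exponential accuracy but does not identify the exact minimizer.

## Appendix A: Proof of Lemma 2

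(a) Let $X_0$ be standard Gaussian with density $\phi$, and fix $\sigma>0$. The function $\ln f(\sqrt v)+v/(2\sigma^2)$ is convex. Hence the subset of $[0,\infty)$ on which $f$ is below the density of $\sigma X_0$ is an interval.

The function $\Gamma(z)=\mathbf P(|X|>z)-\mathbf P(\sigma|X_0|>z)$ increases on that interval, is nonincreasing elsewhere, and vanishes at $0$ and $\infty$. So a positive value of $\Gamma$ is never followed by a negative one. If $q<q'$ and
$$t(q)/t_0(q)<\sigma<t(q')/t_0(q'),$$
then $\Gamma(\sigma t_0(q'))>0>\Gamma(\sigma t_0(q))$, a contradiction. Thus $Q/Q_0$ is nonincreasing.

It follows that
$$-\frac{Q'}Q\ge-\frac{Q_0'}{Q_0}=\frac1{t_0\phi(t_0)}\ge\sqrt{2\pi e}>4.$$
Integration gives $G\ge(Q/Q_0)G_0$, that is, $Q/G\le Q_0/G_0$. Hence $G/G_0$ is nonincreasing. It equals $1$ at $q=1$, so $G\ge G_0$.

(b) The density $g(v)=f(\sqrt v)/\sqrt v$ of $X^2$ is log-convex. Its hazard rate, the reciprocal of $\int_0^\infty g(v+z)/g(v)\,dz$, is therefore nonincreasing. So $\mathbf E[X^2-v\mid X^2>v]$ is nondecreasing in $v$.

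(c) By log-concavity, the hazard rate $\lambda$ of $|X|$ is nondecreasing. With $t=t(q)$, we have
$$\eta=\frac2{t\lambda(t)},\qquad (qQ)'=Q(1-\eta),\qquad \ln\frac1q=\int_0^t\lambda\le t\lambda(t).$$
Given $|X|>t$, the excess $|X|-t$ is stochastically smaller than an exponential variable of rate $\lambda(t)$. Hence $m\le t^2+2t/\lambda(t)+2/\lambda(t)^2$. These facts give all the claims.

(d) Chebyshev's integral inequality yields
$$H(q)\ge q\int_0^tz^2\lambda(z)\,dz\ge\tfrac13Q(q)\,q\ln(1/q).$$
On $[3/5,1]$ we have $q\ln(1/q)\ge3\bar q/4$, by concavity and the values at the endpoints.

(e) The ratio $\bar q/t_0(q)$ is the average of $2\phi$ over $[0,t_0(q)]$, so it increases with $q$. ∎

## Appendix B: Proof of Lemma 3

We use two standard facts. The coefficients of a real-rooted polynomial with nonnegative coefficients are log-concave, by Newton's inequalities [12]. The mass function and the distribution function of a sum of independent Bernoulli variables are log-concave.

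Write $S=S_I$ and $\alpha_l(j)=\mathbf P(D_l=1\mid S=j)$. The odds of $\alpha_l(j)$ equal $r_l\mathbf P(S_{-l}=j-1)/\mathbf P(S_{-l}=j)$, so $\alpha_l$ is nondecreasing.

(a) We have
$$\sum_jw_jz^j=z\prod_l(\bar q_l+q_lz)\sum_l\frac{m_l}{z+1/r_l}.$$
The last sum has nonzero imaginary part when $z$ is not real. So the polynomial is real-rooted, which gives the first inequality. The second holds because $w_j/P_j=\sum_lm_l\alpha_l(j)$ is nondecreasing.

(b) For $K\subseteq I$, let $r^K=\prod_{l\in K}r_l$ and $m_K=\sum_{l\in K}m_l$. Then $w_j=P_0\sum_{|K|=j}r^Km_K$, and double counting gives
$$jw_{j+1}=P_0\sum_{|K|=j}r^Km_K\sum_{l\notin K}r_l\ge\Lambda w_j.$$

(c) Since $w_j=\sum_lm_lq_l\mathbf P(S_{-l}=j-1)$,
$$w_j-w_{j+1}=P_j\sum_lm_l(1+r_l)\big(\alpha_l(j)-q_l\big).$$
By monotonicity,
$$\alpha_l(j)-q_l\le\mathbf E\big[(\alpha_l(j)-\alpha_l(S))\mathbf 1(S<j)\big].$$
The right sides are nonnegative and sum to $\mathbf E(j-S)_+$. With $F(i)=\mathbf P(S\le i)$, log-concavity gives
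$$\mathbf E(j-S)_+=\sum_{i<j}F(i)\le\frac{F(j-1)}{1-F(j-1)/F(j)}\le\frac{F(j-1)}{P_j}.$$
Therefore $w_j-w_{j+1}\le F(j-1)\max_lm_l(1+r_l)$.

Apply this inequality with the same weights and all odds doubled. Up to a common factor, $P_i$ becomes $2^iP_i$ and $w_i$ becomes $2^iw_i$. Hence
$$2^j(w_j-2w_{j+1})\le\max_lm_l(1+2r_l)\sum_{i<j}2^iP_i\le2^{j-1}F(j-1)\max_lm_l(1+2r_l).$$
Dividing by $2^j$ proves the claim. ∎

## Appendix C: Proof of Lemma 4

We have $G_0(q)=q+2t_0\phi(t_0)$. At $q=0.04,\,0.3,\,0.4,\,0.6$, the quantile $t_0$ equals $2.053749$, $1.036433$, $0.841621$, $0.524401$ to six decimals. This gives
$$\begin{gathered}Q_0(0.04)>4.21,\qquad Q_0(0.6)<0.275,\\ G_0(0.3)>0.783,\qquad G_0(0.4)>0.8712,\qquad G_0(0.6)>0.964.\end{gathered}\tag{5}$$

Let $k+1$ sensors transmit with probability $q$, and silence the rest. By Lemma 2(a),
$$\max R\ge(k+1)G_0(q)(1-q^k).$$
For $k=1$, the choice $q=0.3$ gives more than $1.096$. For $k=2$ and $k=3$, the choice $q=0.4$ gives more than $2.195$ and $3.26$, respectively.

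For $k\ge4$, let $N=k+1$, $p=N^{-1/3}<0.6$ and $q=1-p$. By Lemma 2(e), $(1-G_0(1-p))/p^3$ is nondecreasing in $p$. It is therefore at most $0.1288/0.216<0.6$. Moreover,
$$k\ln\frac1{1-p}\ge\frac45\Big(N^{2/3}+\frac12N^{1/3}+\frac13\Big)\ge\ln(5N).$$
The last inequality holds at $N=5$, where its sides are $3.289\ldots$ and $3.218\ldots$, and their difference increases for $N\ge5$. Hence
$$\max R\ge N-0.6-N(1-p)^k\ge k+0.2.\qquad∎$$

## Appendix D: Proof of Proposition 1

Order the sensors so that $x=q_1\ge\dots\ge q_n=y$, with $y<x$. Use the notation of Lemma 3 with $I=\{2,\dots,n-1\}$ and $m_l=m(q_l)$. Set
$$a=\mathbf P(S_I\le k-2),\qquad b=P_{k-1}>0,$$
$$\Delta=\frac{Q(y)-Q(x)}{x-y},\qquad\widetilde Q=\frac{G(x)-G(y)}{x-y}.$$

### Step 1: Two identities

For sensors $1$ and $n$, (4) reads
$$Q(x)(a+b\bar y)=\bar yw_k+yw_{k-1}+bG(y),\tag{6}$$
$$Q(y)(a+b\bar x)=\bar xw_k+xw_{k-1}+bG(x).\tag{7}$$
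Subtracting (6) from (7) gives
$$w_{k-1}-w_k=a\Delta+b\big(\bar x\Delta-Q(x)-\widetilde Q\big).\tag{8}$$
Subtracting $y$ times (7) from $x$ times (6) gives
$$(a+b)\big(xQ(x)-yQ(y)\big)=(x-y)w_k+bxy\big[(m-Q)(y)-(m-Q)(x)\big].$$
The bracket is nonnegative by Lemma 2(b). Thus
$$0\le w_k\le(a+b)\frac{xQ(x)-yQ(y)}{x-y}=(a+b)\big(Q(x)-y\Delta\big).\tag{9}$$
The same calculation applies to any pair of sensors. In particular,
$$q_lQ(q_l)\le xQ(x)\quad\text{for all }l.\tag{10}$$

### Step 2: The case $x\le3/5$ is impossible

Let $d=x-y$, $u=Q(x)/\Delta$ and $v=Q(y)/\Delta$. Then $v-u=d$, and $\zeta\triangleq u-y=v-x$ is nonnegative by (9). Lemma 2(a) gives $\widetilde Q\le\Delta/4$ and $v/u\ge e^{4d}$. Consequently,
$$u\le\frac d{e^{4d}-1}\le\frac14,\qquad uv\le\Big(\frac d{2\sinh2d}\Big)^2\le\frac1{16},\qquad u+v\le d\coth2d<\frac34.$$
The last bound uses $d\coth 2d\le0.6\coth1.2<0.72$. In particular, $y,\zeta\le1/4$ and $yv\le\frac1{16}-\zeta v$.

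Equations (8) and (9) now give
$$w_{k-1}-2w_k\ge a\Delta(1-\zeta)+b\Delta\big(\tfrac34-u-v\big)>a\Delta(1-\zeta).$$
For $k=1$ this is impossible, since $a=w_0=0$. For $k\ge2$, it contradicts Lemma 3(c) once we show that
$$\Phi(q)\triangleq\zeta+\frac{G(q)}\Delta\Big(\frac1{2q}+\frac1{1-q}\Big)<1,\qquad y\le q\le x.\tag{11}$$

By (10) and Lemma 2(c), $\eta(y)<1$. Hence $G(y)\le\frac52yQ(y)$.

If $y\le q\le1/4$, then $G(q)\le(q+\frac32y)Q(y)$. The function $(q+\frac32y)(\frac1{2q}+\frac43)$ is convex in $q$, and is at most $\frac54+\frac{10}3y$ at both $q=y$ and $q=1/4$. Using $v\le\frac35+\zeta$, we obtain
$$\Phi(q)\le\zeta+\frac5{24}+v\Big(\frac54-\frac{10}3\zeta\Big)\le\frac{23}{24}+\frac\zeta4-\frac{10}3\zeta^2\le\frac{23}{24}+\frac3{640}<1.$$

If $1/4\le q\le x$, then $\frac1{2q}+\frac1{1-q}\le\frac{10}3$. Since $v<3/4$,
$$\frac{G(q)}\Delta\le\frac52yv+\frac{x-y}4\le\frac3{20}+\frac{13}6yv.$$
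Here $v\ge1/4$, so
$$\Phi(q)\le\zeta+\frac12+\frac{65}9\Big(\frac1{16}-\zeta v\Big)\le\frac12+\frac{65}{144}<1.$$
This proves (11). From now on, $x>3/5$.

### Step 3: Estimates for $x>3/5$

Let $h<n$ be the number of sensors with $q_i=x$. By Lemma 2(e), (5) and $x\bar x\le0.24$,
$$xQ_0(x)\le0.4125\,\bar x\le0.165<0.04\,Q_0(0.04).$$
For $l>h$, (10) and Lemma 2(a) give $q_lQ_0(q_l)\le xQ_0(x)$. Strict quasi-concavity of $qQ_0(q)$ forces $q_l<0.04$. Since $2/\ln25+2/(\ln25)^2<0.82$, Lemma 2(c) gives
$$m(q_l)\le1.82\,Q(q_l),\qquad l>h.\tag{12}$$
Lemma 2(a) and (5) also give
$$\frac{Q(x)}{m(x)}\le\frac{xQ_0(x)}{G_0(x)}\le0.43\,\bar x,\qquad\frac{Q(x)}\Delta\le\frac{xQ_0(x)}{Q_0(y)-Q_0(x)}\le0.105\,\bar x.\tag{13}$$
Therefore
$$xQ(x)\le0.172\,G(x)\le0.172,\qquad\bar xQ(x)\le0.115.\tag{14}$$

If $k=1$, then (3), (4) and Lemma 2(d) finish the proof:
$$R=s_1\big(G(x)+\bar xQ(x)\big)\le1+\tfrac34\bar xQ(x)<1.087.$$

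Let $k\ge2$. We have $w_{k-1}\ge(k-1)b\,m(x)>0$, $\widetilde Q\le m(x)$ and $Q(x)\le\bar x\Delta$. So (8) gives
$$a\Delta\le w_{k-1}+b\,m(x)\le\frac k{k-1}w_{k-1}.$$
Substituting these bounds on $a$ and $b$ into $w_k\le(a+b)Q(x)$, and using (13), yields
$$\theta\triangleq\frac{w_k}{w_{k-1}}\le\bar x\,\frac{0.105k+0.43}{k-1}.\tag{15}$$

### Step 4: The case $h>k$ is impossible

Let $\xi=k\bar x$ and $\Lambda=\sum_{l=k+1}^{n-1}r_l$. Since $k+1\le h\le n-1$, Lemma 3(b) and (15) give
$$\frac32<\frac x{\bar x}\le\Lambda\le(k-1)\theta\le0.105\,\xi+0.172.$$
Thus $\xi>12.6$ and $k=\xi(1+x/\bar x)\le0.2\,\xi^2$. Markov's inequality, applied to $3^{S_{-n}}$, gives
$$\beta_n\le\big(1-\tfrac23\bar x\big)^k\prod_{l=k+1}^{n-1}(1+2q_l)\le e^{-2\xi/3+2\Lambda}\le e^{0.344-0.456\xi}.$$
On the other hand, $Q(y)(1-\beta_n)=\pi_n\le k\,m(y)\beta_n$. By (12),
$$1\le(1+1.82k)\beta_n\le(1+0.364\,\xi^2)\,e^{0.344-0.456\xi}.$$
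The right side decreases for $\xi\ge12$ and is less than $0.32$ at $\xi=12$. This is a contradiction.

### Step 5: The case $h\le k$

Let $\nu=\mathbf E[W\mathbf 1(S=k+1)]$ and $\omega=\mathbf P(S_{-1}=k)$. Counting each transmitter gives $\sum_iq_i\pi_i=k\nu$. By Lemma 3(a) and (6),
$$\mathbf E[W_{-1}\mathbf 1(S_{-1}=k+1)]=\bar yw_{k+1}+yw_k+G(y)P_k\le\theta\pi_1.$$
Conditioning on $D_1$ therefore gives
$$\nu\le x\pi_1+G(x)\omega+\bar x\theta\pi_1.$$

For $l>h$, (4) and (12) imply $G(q_l)s_l\le1.82\,q_l\pi_l$. Hence
$$R\le hs_1\big(G(x)-1.82\,xQ(x)\big)+1.82\,k\nu.$$
The term in parentheses is positive by (14), so we may replace $h$ by $k$. Using $\pi_1=Q(x)s_1$ and $s_1\le1-\omega$, we find
$$R\le kG(x)+0.82\,kG(x)\omega+1.82\,k\theta\,\bar xQ(x).$$

Since $\pi_1\ge k\,m(x)\omega$, we have $kG(x)\omega\le xQ(x)\le0.172$. By (15), $k\theta\le0.042k+0.428$, so $1.82\,k\theta-k/4\le0.432$ for all $k\ge2$. Lemma 2(d) and (14) now give
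$$R-k\le0.82\cdot0.172+0.432\cdot0.115<0.191.\qquad∎$$

## Appendix E: Proofs of Lemmas 5 and 6

For $q>0$, the variance decomposition gives
$$A+B=1-p\mu^2/q.\tag{16}$$

*Proof of Lemma 5.* The cases $q\in\{0,1\}$ are immediate, so let $0<q<1$.

(a) Let $t=t(q)$ and $\Psi(z)=\mathbf E\min\{(X-z)^2,t^2\}$. Then $A+qt^2\ge\Psi(\mu)$ and $H(q)+qt^2=\Psi(0)$. The function $\Psi$ is even, and for $z>0$,
$$\Psi'(z)=\int_0^t2s\,[f(z-s)-f(z+s)]\,ds>0.$$
So $A\ge H(q)$. Equality forces $\mu=0$, and then $\delta(x)=\mathbf 1(|x|\ge t)$. Replacing $\delta$ by $1-\delta$ gives $B\ge H(p)$.

We record a quantitative version. The function $f(\sqrt v)$ is positive and convex and tends to zero, so its slope is bounded away from zero on bounded sets. Thus $f(z-s)-f(z+s)\ge czs$ for bounded $z,s\ge0$. Also $t\ge p/(2f(0))$. For given $q_*>0$ and $M$, we conclude that
$$A-H(q)\ge c\,p^3\mu^2\quad\text{whenever }q\ge q_*,\ |\mu|\le M,\tag{17}$$
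with $c=c(f,q_*,M)>0$.

(b) By exchanging $\delta$ and $1-\delta$, assume $q\le1/2$, and write $2q=e^{-L}$. The hazard rate of $|X|$ is nondecreasing, so $t(w)/\ln(1/w)$ is nondecreasing in $w$. Hence
$$p|\mu|=|\mathbf E[X\delta(X)]|\le\frac12\int_0^{2q}t(w)\,dw\le\frac{\mathbf E|X|}2\int_0^{2q}\ln\frac1w\,dw=q(1+L)\,\mathbf E|X|.$$
By (16),
$$1-A-B\le\frac{(1+L)^2}{2e^L-1}(\mathbf E|X|)^2.$$
The fraction is less than $1$ unless $L=0$.

(c) The density $f$ decays exponentially. Choose $K$ such that $\mathbf E(1+|X|)^3\le K$ and
$$\mathbf P(|X-z|<s)\le Ks(1+|z|)^{-3}\quad\text{for all }z\in\mathbb R,\ 0<s\le1.$$
By Jensen's inequality, $s=p(1+|\mu|)^3/(2K)$ is at most $1/2$. Then
$$A\ge s^2\big(p-\mathbf P(|X-\mu|<s)\big)\ge\frac{p^3(1+|\mu|)^6}{8K^2}.\qquad∎$$

*Proof of Lemma 6.* If $\pi=0$, then $\beta=0$ and the only minimizer always transmits. Let $\pi>0$ and $\gamma\le\min\{1,1/(2\Pi)\}$, so that $\beta\le1/2$. Constants below depend only on $f$ and $\Pi$.

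The threshold $t(q')$ has objective value at most $1-G(q')/2+\Pi q'$. This is less than $1$ for a small fixed $q'$. The objective is at least $H(q)$, so every minimizer has $q\ge q_*$ for some constant $q_*>0$. By (16), its value is
$$\beta+\pi+(1-\beta)A-\beta p\mu^2/q-\pi p.\tag{18}$$

For $p'\le1/2$ we have $H(1-p')\le Cp'^3$. Choose $c_1>0$ so small that $p'=c_1\sqrt\pi$ satisfies $p'\le1/2$ and $H(1-p')\le\pi p'/2$. Comparing (18) with the value of the threshold $t(1-p')$ gives
$$\frac A2+\frac{c_1}2\pi^{3/2}\le\pi p\big(1+\gamma\mu^2/q_*\big).\tag{19}$$
By Lemma 5(c), $A\le C\pi A^{1/3}$. Hence $p\mu^2\le CA^{1/3}\le C\sqrt\pi$.

Returning to (19), we get $c_1\sqrt\pi/2\le p+C\gamma\sqrt\pi$. For small $\gamma$, this gives $p\ge c\sqrt\pi$. Therefore $|\mu|\le C$ and $\beta\le C\gamma p^2$.

Finally, compare (18) with the value of the threshold $t(q)$. This gives
$$A-H(q)\le2\beta p\mu^2/q_*\le C\gamma p^3\mu^2.$$
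For small $\gamma$, (17) forces $\mu=0$ and $A=H(q)$. Lemma 5(a) completes the proof. ∎

## Appendix F: Proof of Theorem 2

The common threshold and the sign profile show that $\mathcal J^{\rm opt}_{n,k}\le\min\{\mathcal J_{n,k}(T^\star),\mathcal J_s\}$. It therefore suffices to prove that, for large $n$, every optimal profile either is the common threshold or costs more than $\mathcal J_s-\varepsilon_n$.

Suppose that a sequence of optimal profiles, with $n\to\infty$, violates this claim. Let $\beta=\mathbf P(S>k)$. Pass to a subsequence on which
$$k/n\to\kappa,\qquad\beta\to\beta_\infty,\qquad\frac1n\sum_iq_i\to q_\infty.$$
Constants may depend on this sequence, but not on $n$ or on the sensor.

### Step 1: The limiting collision probability

The sign profile and common thresholds with fixed $q<\kappa$ give
$$\limsup\mathcal J^{\rm opt}_{n,k}\le\min\{H(\kappa),\mathcal J_s\}.\tag{20}$$
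Since $\beta_i\ge\beta$, (1) gives
$$\mathcal J^{\rm opt}_{n,k}\ge\frac1n\sum_i\big[(1-\beta)A_i+\beta(A_i+B_i)\big].\tag{21}$$
If $\beta_\infty<1$, Chebyshev's inequality implies $q_\infty\le\kappa$. Convexity then gives $\liminf\frac1n\sum_iH(q_i)\ge H(\kappa)$.

Suppose $0<\beta_\infty<1$. By Lemma 5(a) and (b),
$$(1-\beta_\infty)\big(A-H(q)\big)+\beta_\infty(A+B-\mathcal J_s)$$
is positive on the compact set of attainable triples. So (21) gives
$$\liminf\mathcal J^{\rm opt}_{n,k}>(1-\beta_\infty)H(\kappa)+\beta_\infty\mathcal J_s,$$
which contradicts (20).

Suppose $\beta_\infty=1$. Then (20) and (21) give $\kappa\le\kappa_c$ and $\frac1n\sum_i(A_i+B_i)\to\mathcal J_s$. Lemma 5(b) and compactness imply $q_\infty=1/2$. By Hoeffding's inequality, for large $n$,
$$1-\beta\le\exp\!\big(-2(\mathbf ES-k)^2/n\big)<\varepsilon_n.$$
Thus $\mathcal J^{\rm opt}_{n,k}\ge\beta\mathcal J_s>\mathcal J_s-\varepsilon_n$, contrary to the choice of the sequence.

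Hence $\beta_\infty=0$. Now (20) and (21) give $\kappa\ge\kappa_c>0$ and $\frac1n\sum_iH(q_i)\to H(\kappa)$. Since $H$ is strictly convex and strictly decreasing, the empirical distribution of the $q_i$ converges to the point mass at $\kappa$.

Call a sensor *good* if $q_i\ge\kappa/2$, and *bad* otherwise. There are $o(n)$ bad sensors.

### Step 2: The problem of one sensor

By (1), sensor $i$ minimizes $A+\beta_iB+\pi_iq$, where now
$$\pi_i=\sum_{l\ne i}B_l\,\mathbf P(S-D_i-D_l=k-1).$$
Comparison with permanent silence gives $\pi_iq_i\le1$.

Good sensors have $B_l\ge H(1-\kappa/2)>0$, and any $k$ sensors include $k-o(n)$ good ones. Therefore
$$\pi_i\ge\mathbf E\Big[\mathbf 1(S_{-i}=k)\sum_{l\ne i}B_lD_l\Big]\ge cn\,\mathbf P(S_{-i}=k).\tag{22}$$

The law of $S_{-i}$ is log-concave. On its support, $\mathbf P(S_{-i}=j)/\mathbf P(S_{-i}\ge j)$ is thus nondecreasing and $\mathbf P(S_{-i}=j)/\mathbf P(S_{-i}\le j)$ is nonincreasing. Its mode has mass at least $c/\sqrt n$, by Chebyshev's inequality. Comparing $k$ with the mode gives
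$$\mathbf P(S_{-i}=k)\ge\frac c{\sqrt n}\,\mathbf P(S_{-i}\ge k)\,\mathbf P(S_{-i}\le k)\ge\frac c{\sqrt n}\,\beta_i(1-\beta).$$
Together with (22), this yields
$$\beta_i\le C\pi_i/\sqrt n.\tag{23}$$

### Step 3: The prices $\pi_i$ are bounded

Let $N=n-k$. First consider $\kappa=1$, and put $M=\max\{N,\sqrt n\}$. By Chernoff's bound, the common threshold $t(1-2M/n)$ has collision probabilities at most $e^{-c\sqrt n}$. Its total error is therefore at most $CM^3/n^2$. Optimality and Lemma 5(c) give
$$\sum_i\bar q_i^{\,3}\le CM^3/n^2.\tag{24}$$
If $N\le\sqrt n$, then $q_i\to1$ uniformly, and $\pi_i\le1/q_i\le2$ for large $n$.

It remains to treat $N>\sqrt n$. In this case $\sum_i\bar q_i\le CN$, and there are $o(N)$ bad sensors. For $\kappa<1$, both facts follow from Step 1. For $\kappa=1$, they follow from (24) and Hölder's inequality.

Let $Z$ count the silent good sensors. Expanding its mass function in the odds $\bar q_l/q_l$ gives
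$$(z+1)\mathbf P(Z=z+1)\le\mathbf P(Z=z)\sum_{l\text{ good}}\frac{\bar q_l}{q_l}\le CN\,\mathbf P(Z=z).$$
Given the decisions of the bad sensors, each event $\{S=j\}$ with $j\in\{k,k+1\}$ has the form $\{Z=z\}$ with $z\ge N/2$. Hence $\mathbf P(S=j-1)\le C\,\mathbf P(S=j)$ for these $j$. Since $B_l\le1$,
$$\pi_i\le n\,\mathbf P(k-1\le S\le k+1)\le Cn\,\mathbf P(S=k+1).$$
On the other hand, (22) gives
$$n\ge\sum_iq_i\pi_i\ge cn(k+1)\,\mathbf P(S=k+1).$$
As $k/n\to\kappa>0$, we conclude that $\max_i\pi_i\le C$.

### Step 4: Conclusion

By (23) and Step 3, Lemma 6 applies to every sensor for large $n$. So every sensor uses a threshold strategy. Theorem 1 then shows that the profile is the common threshold $T^\star$, contrary to the choice of the sequence. ∎
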